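# The Information-Velocity Region of Packet-Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Bernoulli packet stream of rate $\lambda$ over a long cascade of independent links with i.i.d. erasures of probability $p$ and acknowledgments. Under in-order transmission, packets are known to travel at the information velocity $1-p/(1-\lambda)$. We determine what can be gained by giving up the order. For $\lambda<1-p$ and i.i.d. per-packet velocity requests, we give an explicit necessary and sufficient condition for meeting the requests with vanishing failure probability. The condition is necessary even if all erasures are known in advance. It is attained by a single local scheme that reads packet headers and knows neither the statistics nor the length of the cascade. We then show that if every node sends its newest packet, each packet acquires a random limiting velocity with an explicit law. At every target velocity, this rule asymptotically delivers on time at least half as many packets as the best policy designed for that target, and no policy guarantees a larger fraction. Finally, we extend the condition to finitely many flows with different end nodes, and show that coding does not relax it when the link overhead is negligible.

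## I. Introduction

A chain of relays often carries messages of unequal urgency. In a vehicle platoon, a braking alert shares the links with routine telemetry, and the sender may not know how soon a given update will be needed. It is then natural to ask whether some packets can be made to travel faster than the rest, and at what cost to the others.

The speed of reliable communication over many hops is called the *information velocity* (IV) [2]. Domanovitz, Philosof, and Khina [1] determined it for in-order transmission over packet-erasure links with acknowledgments. For erasure probability $p$ and arrival rate $\lambda<1-p$, it equals

$$\vec V(\lambda)=1-\frac{p}{1-\lambda}.$$

The probability that a packet is late tends to zero at lower target velocities and to one at higher ones. They observed that discarding packets helps an overloaded cascade, and left open what general out-of-order policies can achieve [1, Sec. VII-C].

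Other work on the IV treats binary symmetric channels [3], general discrete memoryless channels [4], multi-bit messages over erasure channels [5], and streams over Gaussian channels with feedback [6]. Each of these has a single message or a single allowed delay. To our knowledge, the velocities that different packets can attain together have not been characterized.

In this work, we characterize them for Bernoulli arrivals and i.i.d. erasures. Put $q=1-p$ and

$$\Gamma(\theta)=\begin{cases}0,&0\le\theta\le 1/q,\\ \big(\sqrt{q(\theta-1)}-\sqrt p\,\big)^2,&\theta>1/q.\end{cases}\tag{1}$$

- **The velocity region.** Let $\lambda<q$, and let the packets request i.i.d. velocities distributed as $v$. The requests can be met if and only if $\lambda\,\mathbb E(\theta-1/v)^+\le\Gamma(\theta)$ for all $\theta>0$ (Th. IV.1). In particular, a policy that keeps almost all packets at velocity $\vec V(\lambda)$ cannot move a positive fraction of them faster.
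- **An extremal example.** If every node sends its newest packet, each packet has a random limiting velocity whose law lies on the boundary of this region (Th. V.1). Simultaneously for all target velocities, this rule attains half of the best on-time rate, and the factor $1/2$ is optimal (Corol. V.1).

Several ideas that we use are classical. Conservation laws describe the *mean* delays attainable in multiclass queues [7], [8]. Our condition has the same form for finitely many classes, but it concerns the deadline of each packet. Service disciplines in tandem queues are compared in [9]. Our scheme rests on the interval test for earliest-deadline scheduling [10] and on intermediate due dates, as in [11]. The newest-first rule is familiar from the age-of-information literature [12].

The function $\Gamma$ is the limit shape of geometric last-passage percolation [13], [14], which was applied to the IV in [5]. Random limiting speeds are known for second-class particles and competition interfaces [15]–[18], and we identify the law in Th. V.1 by the differencing idea of Ferrari and Kipnis [15]. Our proof of almost sure convergence appears to be new: it deduces convergence from the fact that the rule attains the converse bound.

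Sec. II states the model, and Sec. III estimates how many packets can cross a cascade in a given time. Secs. IV and V prove the two main results, which Sec. VI illustrates. Sec. VII treats several flows and coding, and Sec. VIII lists what remains open.

### A. Notation

We write $y^+=\max\{y,0\}$, and logarithms are natural. For $0\le x<q$, let

$$L(x)=\frac{x}{\vec V(x)}=\frac{x(1-x)}{q-x},$$

and let $L(x)=\infty$ for $x\ge q$. Since $L'(x)=1+pq/(q-x)^2$, the functions $L$ and $\Gamma$ are convex and conjugate:

$$\Gamma(\theta)=\sup_{x\ge0}\{x\theta-L(x)\},\qquad L(x)=\sup_{\theta\ge0}\{x\theta-\Gamma(\theta)\}.\tag{2}$$

For $\theta\ge1/q$ we have $\Gamma'(\theta)=q-\sqrt{pq/(\theta-1)}$.

## II. Communication Setup

*Cascade of erasure links.* Link $i$ joins node $i$ to node $i+1$. At time $t$, node $i$ may send one packet that it held at time $t-1$. If $S_i(t)=1$, the packet moves to node $i+1$ and is acknowledged. Otherwise it stays. The variables $S_i(t)$, $t\in\mathbb Z$, are i.i.d. Bernoulli with mean $q\in(0,1)$. Buffers are unlimited, and a node can tell a packet from silence.

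*Source stream.* At each time $s\ge1$, a packet arrives at node 1 with probability $\lambda\in(0,1]$, independently of other times and of the erasures. We call it packet $s$. It reaches node $r+1$ at time $s+T_r(s)$. We set $T_r(s)=\infty$ if it never gets there or if there is no packet $s$.

*Policies.* A policy decides which packet, if any, each node sends at each time. It may depend on $r$ and on all past and future arrivals and erasures. It is *local* if each node decides using only its own index and the headers in its buffer. A header holds the packet's arrival time and, in Sec. IV, its request.

*Arrive-failure probability.* For a sequence of policies, one for each $r$, define the on-time rate at a delay of $\theta$ per link, and the arrive-failure probability at velocity $\alpha$, by

$$F(\theta)=\liminf_{r\to\infty}\,\liminf_{m\to\infty}\frac1m\sum_{s=1}^m\Pr\big(T_r(s)\le\theta r\big),\qquad P_e(\alpha)=1-\frac{F(1/\alpha)}{\lambda}.$$

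The definition in [1] takes the worst packet instead of the average. Our lower bounds on $P_e$ therefore apply to it, and the guarantees of our schemes hold uniformly over packets.

*Goal.* We wish to know which velocities can be promised to individual packets, and which curves $P_e(\cdot)$ are attainable.

## III. Transmission of a Backlog

Consider a *segment* of $K$ consecutive links, relabeled $1,\dots,K$. Suppose that at time $\sigma$ its first node holds infinitely many packets and its other nodes are empty. If no node idles while holding a packet, the number $C_i(\sigma,t)$ of packets that cross link $i$ by time $t$ satisfies

$$C_i(\sigma,t)=\min\{C_{i-1}(\sigma,t-1),\;C_i(\sigma,t-1)+S_i(t)\},\tag{3}$$

with $C_0\equiv\infty$ and $C_i(\sigma,\sigma)=0$ for $i\ge1$.

This recursion is monotone and commutes with adding a constant. Hence $C_K(\sigma,t)$ is nonincreasing in $\sigma$, and altering all the erasures of one time step changes it by at most one. Let $c_K(u)=\mathbb E\,C_K(\sigma,\sigma+u)$. The bounded-differences inequality [20] gives, for $\eta,y>0$ and $u\ge1$,

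$$\mathbb E\,e^{\eta(c_K(u)-C_K(0,u))}\le e^{\eta^2u/8},\qquad \Pr\big(C_K(0,u)\le c_K(u)-y\big)\le e^{-2y^2/u}.\tag{4}$$

A packet *enters* the segment when it reaches the first node, and *leaves* when it crosses the last link.

**Lemma III.1.**

(a) Under any policy, at most $C_K(\sigma,t)$ packets both enter and leave the segment during $[\sigma,t]$.

(b) Let $\mathcal P$ be a set of packets, of which a finite number $A(\sigma)$ enter strictly before time $\sigma$, for every $\sigma$. Suppose that each node of the segment sends a packet of $\mathcal P$ whenever it holds one. Then the number of packets of $\mathcal P$ that leave by time $t$ is

$$\min_{\sigma\le t}\{A(\sigma)+C_K(\sigma,t)\}.$$

*Proof:* For (a), count the crossings of each link by packets that enter at time $\sigma$ or later. These counts vanish at time $\sigma$ and satisfy (3) with "$\le$".

For (b), the number $n_i(t)$ of packets of $\mathcal P$ that cross link $i$ by time $t$ satisfies (3), with $n_0(t-1)=A(t)$. Let $\tilde n_i(t)=\min_{\sigma\le t}\{A(\sigma)+C_i(\sigma,t)\}$. Separating the term $\sigma=t$ gives

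$$\tilde n_i(t)=\min\{A(t),\ \tilde n_{i-1}(t-1),\ \tilde n_i(t-1)+S_i(t)\}.$$

For $i=1$ the middle term is infinite. For $i\ge2$ the first term is redundant, because $\tilde n_{i-1}(t-1)\le A(t-1)$. Thus $n_i$ and $\tilde n_i$, $i\ge1$, obey the same recursion, and both vanish before the first entry. ∎

We need the limit shape with an error that is uniform in $K$ and $u$. As in [14], we obtain it from a steady state by convex duality.

**Lemma III.2.** For all integers $K\ge1$ and $u\ge0$,

$$K\,\Gamma(u/K)\le c_K(u)\le K\,\Gamma(u/K)+3u^{2/3}.$$

*Proof:* We first show that $c_K$ is convex. Let a packet arrive at every time step, and let each node send its newest packet. The delay $T$ of a packet is unaffected by older packets, so its law does not depend on the arrival time. The packets that arrive from time $0$ on have priority, and the first node never runs out of them. Hence $C_K(0,u)$ of them leave by time $u$, and

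$$c_K(u)=\sum_{v=0}^u\Pr(T\le v).$$

The increments of $c_K$ are therefore nondecreasing. They lie in $[0,q]$, since $c_K(u)\le qu$.

Next, feed the segment with a Bernoulli stream of rate $x\in(0,q)$ and transmit in order. By the discrete-time Burke theorem ([19]; see [1, Sec. IV-A]), the steady-state delay on each link has mean $1/\vec V(x)$. By Little's law, the segment holds $KL(x)$ packets on average. Let $a[-v,0]$ count the arrivals at times $-v,\dots,0$. Applying Lemma III.1(b) and letting the starting time tend to $-\infty$, we get

$$\mathbb E\sup_{v\ge0}\{a[-v,0]-C_K(-v,0)\}=KL(x).\tag{5}$$

Taking $v=u$ gives $c_K(u)\ge xu-KL(x)$, and the lower bound follows from (2).

For the upper bound, fix $u\ge1$ and put $x_0=c_K(u)-c_K(u-1)$ and $\delta=u^{-1/3}$. By convexity,

$$c_K(v)\ge c_K(u)+x_0(v-u),\qquad v\ge0.\tag{6}$$

If $x_0\le\delta$, the case $v=0$ gives $c_K(u)\le u^{2/3}$. Otherwise take $x=x_0-\delta\in(0,q)$, and let

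$$\xi_v=a[-v,-1]-xv+c_K(v)-C_K(-v,0).$$

By (5) and (6),

$$KL(x)\le1+x_0u-c_K(u)+\mathbb E\sup_{v\ge0}(\xi_v-\delta v).$$

Hoeffding's lemma and (4) give $\mathbb E\,e^{2\delta\xi_v}\le e^{\delta^2v}$. So the last expectation is at most

$$\frac1{2\delta}\log\sum_{v\ge0}e^{-\delta^2v}\le\frac{\log(1+\delta^{-2})}{2\delta}\le\delta^{-2}.$$

Thus $c_K(u)\le xu-KL(x)+\delta u+1+\delta^{-2}$, and (2) completes the proof. ∎

## IV. Prescribed Velocities

### A. The Velocity Region

Let packet $s$ request a delay of $b(s)>0$ per link, that is, a velocity $1/b(s)$. Set $b(s)=\infty$ if there is no packet $s$. We assume that the $b(s)$ are i.i.d. copies of a variable $b$, independent of the erasures, so that $\Pr(b<\infty)=\lambda$.

**Scheme.** Let $r_j=j^3$. Segment $j$ consists of links $r_{j-1}+1,\dots,r_j$. Define the due dates

$$D_j(s)=s+\lceil r_j\,b(s)\rceil,\qquad j\ge0.$$

At each time, every node of segment $j$ sends the packet in its buffer with the smallest $D_j$, breaking ties by arrival time.

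The scheme is local. It uses neither $p$, nor the law of $b$, nor the location of the receiver.

**Theorem IV.1.** Let $\lambda<q$. The following are equivalent.

1. For every $\varepsilon>0$ there are policies, one for each $r$, such that
$$\lim_{r\to\infty}\sup_s\Pr\big(T_r(s)>r(b(s)+\varepsilon)\big)=0.$$
2. For every $\theta>0$,
$$G(\theta):=\mathbb E(\theta-b)^+\le\Gamma(\theta).\tag{7}$$
3. Under the scheme, for every $\varepsilon>0$,
$$\lim_{R\to\infty}\sup_s\Pr\big(T_r(s)>r(b(s)+\varepsilon)\text{ for some }r\ge R\big)=0.$$

*Proof:* Clearly 3) implies 1).

Assume 1), and let $u=\lceil\theta r\rceil$. The expected number of packets with $s+r(b(s)+\varepsilon)\le u$ is at least $r\,\mathbb E(\theta-\varepsilon-b)^+-1$. The expected number of late packets among them is $o(r)$. By Lemma III.1(a), at most $C_r(0,u)$ of them are on time. Dividing by $r$ and using Lemma III.2 gives $\mathbb E(\theta-\varepsilon-b)^+\le\Gamma(\theta)$. Letting $\varepsilon\to0$ proves 2).

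Now assume 2), and fix $\varepsilon\in(0,1)$. Since $\Gamma(1/q)=0$, we have $b\ge1/q$ almost surely. We prove 3) in four steps.

*Step 1: a margin in (7).* We claim that there are $\delta,\gamma>0$ such that

$$\Gamma\big((1-\delta)\theta+\varepsilon+y\big)\ge G(\theta)+\gamma y,\qquad \theta\ge1/q,\ y\ge0.\tag{8}$$

Since $\Gamma(\theta)/\theta\to q>\lambda$, there are $\delta_0\in(0,1)$ and $\theta_0\ge1/q$ with $\Gamma((1-\delta_0)\theta)\ge\lambda\theta\ge G(\theta)$ for $\theta\ge\theta_0$. Let $\delta=\min\{\delta_0,\varepsilon/(2\theta_0)\}$. For $\theta\le\theta_0$ we have $(1-\delta)\theta+\varepsilon\ge\theta+\varepsilon/2$. Together with (7), this proves (8) at $y=0$. In both ranges $(1-\delta)\theta+\varepsilon\ge1/q+\varepsilon/2$, so convexity gives (8) with $\gamma=\Gamma'(1/q+\varepsilon/2)$.

*Step 2: each window has enough service.* Fix an integer $\tau^*$, and take $r=r_J$ large, so that in particular $r^{-1/15}\le\delta$. For $0\le j\le J$ and integers $\tau\le\tau^*$, define the relaxed due date

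$$H_j(\tau)=\big\lfloor\tau+\varepsilon r_j+j\,r^{-2/5}(\tau^*-\tau+r)\big\rfloor.$$

For $1\le j\le J$ and integers $\sigma\le\tau\le\tau^*$, let

$$W_j(\sigma,\tau)=\#\{s:\ D_{j-1}(s)\ge\sigma,\ D_j(s)\le\tau\}.$$

Let $C^{(j)}$ denote the quantity $C_K$ of segment $j$. Let $\mathcal E$ be the event that

$$C^{(j)}\big(H_{j-1}(\sigma),H_j(\tau)\big)\ge W_j(\sigma,\tau)\tag{9}$$

for all such $j,\sigma,\tau$ with $W_j(\sigma,\tau)>0$.

To bound the probability that (9) fails, put

$$K=r_j-r_{j-1},\qquad u=\tau-\sigma,\qquad \theta=\frac{u+2}{K},\qquad d=\tau^*-\sigma+r\ge r.$$

We have $D_j(s)-D_{j-1}(s)\ge Kb(s)-1$. Hence $W_j(\sigma,\tau)$ is a sum of independent indicators with mean at most $\mathbb E(u+2-Kb)^+=KG(\theta)\le2d$. It vanishes unless $\theta\ge1/q$, which we now assume.

The length $\ell=H_j(\tau)-H_{j-1}(\sigma)$ differs by at most one from

$$(1-jr^{-2/5})u+\varepsilon K+r^{-2/5}d.$$

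Since $jr^{-2/5}\le r^{-1/15}\le\delta$ and $r^{-2/5}d\ge d^{3/5}$,

$$K\big((1-\delta)\theta+\varepsilon\big)+d^{3/5}-3\le\ell\le3d.$$

In particular $\ell>0$. By Lemma III.2 and (8), the left side of (9) has mean at least $KG(\theta)+\gamma(d^{3/5}-3)$. By (4) and Bernstein's inequality, (9) fails with probability at most $2e^{-c_0d^{1/5}}$, where $c_0>0$ depends only on $\gamma$. Each $d$ corresponds to one $\sigma$ and to at most $d$ values of $\tau$. Therefore

$$\Pr(\mathcal E^c)\le J\sum_{d\ge J^3}2d\,e^{-c_0d^{1/5}}.\tag{10}$$

This bound is summable in $J$ and does not depend on $\tau^*$.

*Step 3: the relaxed due dates are met.* We claim that on $\mathcal E$, for all $j\le J$ and $\tau\le\tau^*$, every packet with $D_j\le\tau$ reaches node $r_j+1$ by time $H_j(\tau)$. This is trivial for $j=0$.

Assume the claim for $j-1$. Let $\mathcal P=\{s:D_j(s)\le\tau\}$ and $t=H_j(\tau)$. The set $\mathcal P$ is finite and has priority throughout segment $j$. By Lemma III.1(b), it suffices to show that for every $\rho\le t$, at most $C^{(j)}(\rho,t)$ packets of $\mathcal P$ enter the segment at time $\rho$ or later.

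Suppose there are such packets, and let $\sigma$ be the least value of $D_{j-1}$ among them. Their number is at most $W_j(\sigma,\tau)$. The induction hypothesis, applied to a packet with $D_{j-1}=\sigma$, gives $\rho\le H_{j-1}(\sigma)$. Hence, by (9),

$$C^{(j)}(\rho,t)\ge C^{(j)}\big(H_{j-1}(\sigma),t\big)\ge W_j(\sigma,\tau),$$

which proves the claim.

*Step 4: conclusion.* Fix $s$ and $B<\infty$, and for each $J$ take $\tau^*=s+\lceil Br_J\rceil$. On $\mathcal E\cap\{b(s)\le B\}$, Step 3 with $\tau=D_J(s)$ gives

$$T_{r_J}(s)\le r_J\big(b(s)+\varepsilon+(B+2)\,r_J^{-1/15}\big)+1.$$

By (10), the events $\mathcal E$ hold for all $J\ge J_0$ with probability tending to one as $J_0\to\infty$, uniformly in $s$. Now $T_r(s)$ is nondecreasing in $r$, and $r_J/r_{J-1}\to1$. So on these events, if $b(s)\le B$, then $T_r(s)\le r(b(s)+2\varepsilon)$ for all $r$ above a threshold that does not depend on $s$. Finally, $\Pr(B<b<\infty)\to0$ as $B\to\infty$. ∎

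*Remark IV.1.* For finitely many classes with rates $\lambda_k$ and velocities $v_k$, we have $G(\theta)=\max_{\mathcal K}\sum_{k\in\mathcal K}\lambda_k(\theta-1/v_k)$. By (2), condition (7) becomes

$$\sum_{k\in\mathcal K}\frac{\lambda_k}{v_k}\ge L\Big(\sum_{k\in\mathcal K}\lambda_k\Big)\quad\text{for every set of classes }\mathcal K.\tag{11}$$

For one class this is $v\le\vec V(\lambda)$, as in [1].

### B. Attainable Arrive-Failure Curves

We return to packets that carry no requests.

**Corollary IV.1.** For every $\lambda\in(0,1]$ and every sequence of policies,

$$\int_0^\theta F(y)\,dy\le\Gamma(\theta),\qquad\theta>0.\tag{12}$$

Conversely, let $F_0:[0,\infty)\to[0,\lambda]$ be nondecreasing and right-continuous, with $\sup F_0<q$, and let it satisfy (12). Then a single policy attains $F(\theta)\ge F_0(\theta)$ at every continuity point of $F_0$.

*Proof:* The journey of a packet $s\le m$ lies in $(u+1-T_r(s))^+$ of the windows $[\sigma,\sigma+u]$ with $1-u\le\sigma\le m$. By Lemma III.1(a),

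$$\sum_{s=1}^m\mathbb E\big(u+1-T_r(s)\big)^+\le(m+u)\,c_r(u).$$

Take $u=\lfloor\theta r\rfloor$ and use $\mathbb E(\theta-T_r/r)^+=\int_0^\theta\Pr(T_r\le yr)\,dy$. Lemma III.2 and Fatou's lemma give (12).

For the converse, let the transmitter independently discard each packet or stamp it with a request, so that $\Pr(b\le\theta)=F_0(\theta)$. Then (7) holds and Th. IV.1 applies. ∎

**Corollary IV.2.** For $0<\alpha<q$, let $\Lambda(\alpha)=1-p/(1-\alpha)$.

(a) The supremum of $F(1/\alpha)$ over all policies is $\min\{\lambda,\Lambda(\alpha)\}$.

(b) If $\lambda<q$ and $P_e(\alpha)=0$ for all $\alpha<\vec V(\lambda)$, then $P_e(\alpha)=1$ for all $\alpha>\vec V(\lambda)$.

*Proof:* Fix $\theta_1$ and let $x=F(\theta_1)$. Since $F$ is nondecreasing, $\int_0^\theta F\ge\int_0^{\theta_1}F+x(\theta-\theta_1)$ for all $\theta\ge0$. By (12) and (2),

$$L(x)+\int_0^{\theta_1}F\le x\theta_1.$$

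With $\theta_1=1/\alpha$, this gives $x\le\Lambda(\alpha)$. Any rate below $\min\{\lambda,\Lambda(\alpha)\}$ is attained by random discarding and in-order transmission, as suggested in [1]. For (b), let $\theta_1\downarrow1/\vec V(\lambda)$. Then $x=\lambda$, and the inequality forces $\int_0^{1/\vec V(\lambda)}F=0$. ∎

## V. Newest-First Transmission

The policy in Corol. IV.2(a) must know the target velocity. Under the *newest-first* rule, each node sends the packet in its buffer that arrived at node 1 most recently. This rule is local and has no parameters.

**Theorem V.1.** Let $\lambda\in(0,1]$. Under the newest-first rule, the limit $V(s)=\lim_{r\to\infty}r/T_r(s)$ exists almost surely for every $s$. For $0<\alpha\le q$,

$$\Pr\big(V(s)\ge\alpha\ \big|\ \text{a packet arrives at }s\big)=\min\left\{1,\ \frac1\lambda\left(q-\sqrt{\frac{pq\,\alpha}{1-\alpha}}\right)\right\}.\tag{13}$$

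*Proof:* Older packets never obstruct newer ones. We may therefore extend the arrivals to all $s\in\mathbb Z$ without changing any $T_r(s)$. The law of $(T_r(s))_{r\ge1}$ does not depend on $s$. Write $T_r=T_r(0)$, $T_0=0$, and $X_r=T_r/r$, and let

$$\Gamma_\lambda(\theta)=\int_0^\theta\min\{\lambda,\Gamma'(y)\}\,dy.$$

*Step 1: the converse holds on every segment.* For $0\le r<r'$, let $K=r'-r$ and $Y=(T_{r'}-T_r)/K$, with $Y=\infty$ if $T_{r'}=\infty$. For an integer $u\ge0$,

$$\begin{aligned}\mathbb E(u+1-KY)^+&=\sum_{\sigma\in\mathbb Z}\Pr\big(T_r\ge\sigma,\ T_{r'}\le\sigma+u\big)\\&=\sum_{s\in\mathbb Z}\Pr\big(s+T_r(s)\ge0,\ s+T_{r'}(s)\le u\big)\le c_K(u),\end{aligned}$$

where the second equality is stationarity with $s=-\sigma$, and the inequality is Lemma III.1(a). Taking $u=\lfloor\theta K\rfloor$, Lemma III.2 bounds $\mathbb E(\theta-Y)^+$ by $\Gamma(\theta)+3\theta^{2/3}K^{-1/3}$.

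This expectation is $\lambda$-Lipschitz in $\theta$, because $\Pr(Y<\infty)\le\lambda$. The function $\Gamma_\lambda$ equals $\Gamma$ while $\Gamma'\le\lambda$, and has slope $\lambda$ afterwards. Hence

$$\mathbb E(\theta-Y)^+\le\Gamma_\lambda(\theta)+3\theta^{2/3}K^{-1/3}.\tag{14}$$

*Step 2: it is tight on initial segments.* The packets $s\ge0$ have priority over all others. The expected number of them that cross link $r$ by time $u$ is $\sum_{s=0}^u\Pr(T_r\le u-s)$. By Lemma III.1(b),

$$\mathbb E(u+1-T_r)^+=\mathbb E\min_{0\le\sigma\le u}\{A(\sigma)+C_r(\sigma,u)\},$$

where $A(\sigma)$ is binomial with parameters $\sigma$ and $\lambda$.

By Lemma III.2, each of the $u+1$ terms has mean at least $\lambda\sigma+r\Gamma((u-\sigma)/r)\ge r\Gamma_\lambda(u/r)$. Each term is a function of $u$ independent variables with differences at most one. By the sub-Gaussian maximal inequality [20], the largest shortfall of a term below its mean has expectation at most $\sqrt{(u/2)\log(u+1)}\le u^{2/3}$. With $u=\lfloor\theta r\rfloor$, we obtain

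$$\mathbb E(\theta-X_r)^+\ge\Gamma_\lambda(\theta)-\theta^{2/3}r^{-1/3}-2/r.\tag{15}$$

*Step 3: tightness prevents changes of speed.* Let $I=\int_0^\infty e^{-\theta}\Gamma_\lambda(\theta)\,d\theta$. Since $e^{-y}=\int_0^\infty e^{-\theta}(\theta-y)^+d\theta$ for $y\in[0,\infty]$, (14) and (15) give

$$\mathbb E\,e^{-X_r}=I+O(r^{-1/3}),\qquad \mathbb E\,e^{-Y}\le I+O(K^{-1/3}).\tag{16}$$

Let $2r\le r'\le4r$ and $\omega=r/r'\in[1/4,1/2]$, so that $X_{r'}=\omega X_r+(1-\omega)Y$. For $f,g\ge0$, the weighted AM–GM inequality gives

$$\omega f+(1-\omega)g-\omega\big(\sqrt f-\sqrt g\big)^2=2\omega\sqrt{fg}+(1-2\omega)g\ge f^\omega g^{1-\omega}.$$

Apply this to $f=e^{-X_r}$ and $g=e^{-Y}$, and take expectations. By (16), the terms $I$ cancel, and

$$\mathbb E\big(e^{-X_r/2}-e^{-Y/2}\big)^2=O(r^{-1/3}).$$

Put $Z_r=e^{-X_r/2}$. Since $X_{r'}$ lies between $X_r$ and $Y$,

$$\mathbb E(Z_{r'}-Z_r)^2=O(r^{-1/3}),\qquad2r\le r'\le4r.\tag{17}$$

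*Step 4: convergence.* By (17), the increments of $Z_{2^k}$ have geometrically decaying $L^2$ norms. So this sequence converges in $L^2$ to some $Z=e^{-X/2}$, with $X\in[1,\infty]$. Every interval $[2r,4r]$ contains a power of two, and therefore $\mathbb E(Z_r-Z)^2=O(r^{-1/3})$ for all $r$.

For $\eta>0$, this bound is summable along $m_k=\lceil(1+\eta)^k\rceil$, so $X_{m_k}\to X$ almost surely. For $m_k\le r\le m_{k+1}$, the monotonicity of $T_r$ gives

$$\frac{m_k}{m_{k+1}}X_{m_k}\le X_r\le\frac{m_{k+1}}{m_k}X_{m_{k+1}}.$$

Letting $\eta\to0$ along a sequence shows that $X_r\to X$ almost surely.

By (14), (15), and bounded convergence, $\mathbb E(\theta-X)^+=\Gamma_\lambda(\theta)$. Differentiating yields $\Pr(X\le\theta)=\min\{\lambda,\Gamma'(\theta)\}$, which is (13) with $\theta=1/\alpha$. ∎

*Remark V.1.* For $\lambda<q$, the velocities fill the interval $[1/L'(\lambda),\,q]$, which contains $\vec V(\lambda)$ in its interior. Its upper end is the IV of a packet traveling alone. The on-time rate is $F=\min\{\lambda,\Gamma'\}$, so (12) is an equality for every $\theta\le L'(\lambda)$.

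**Corollary V.1.** Let $\lambda\in(0,1]$. The newest-first rule satisfies

$$F(1/\alpha)\ge\tfrac12\min\{\lambda,\Lambda(\alpha)\}\qquad\text{for all }\alpha\in(0,q).$$

No sequence of policies satisfies this with a constant larger than $1/2$.

*Proof:* Let $w=\sqrt{p\alpha/(q(1-\alpha))}\in(0,1)$. Then $\Gamma'(1/\alpha)=q(1-w)$ and $\Lambda(\alpha)=q(1-w^2)$, so

$$\Lambda(\alpha)=(1+w)\,\Gamma'(1/\alpha)\le2\,\Gamma'(1/\alpha).$$

This proves the first claim. As $\alpha\uparrow q$, we have $w\to1$ and $\Lambda(\alpha)\to0$. A constant above $1/2$ would thus force $F>\Gamma'$ on an interval with left endpoint $1/q$, contradicting (12). ∎

## VI. Numerical Results

Take $p=0.3$ and $\lambda=0.6$, so that $\vec V(\lambda)=0.25$. The table lists the limiting on-time fraction $1-P_e(\alpha)$, evaluated from (13) and Corol. IV.2(a). The last row uses a different policy for each $\alpha$.

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 |
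|---|---|---|---|---|---|---|
| In order | 1 | 1 | 0 | 0 | 0 | 0 |
| Newest first | 0.91 | 0.78 | 0.67 | 0.54 | 0.40 | 0.23 |
| Best for this $\alpha$ | 1 | 1 | 0.95 | 0.83 | 0.67 | 0.42 |

Under the newest-first rule, about 40% of the packets travel at twice the in-order IV or more.

If the same stream is split into two classes of rate $0.3$, the region (11) is given by $v_1,v_2\le4/7$ and $1/v_1+1/v_2\ge8$. It contains the in-order point $(0.25,0.25)$ as well as $(4/7,\,0.16)$.

## VII. Extensions and Related Settings

### A. Different Start and End Nodes

Reliability between arbitrary pairs of nodes was raised in [1, Sec. VII-D]. Consider a fixed number $J$ of consecutive segments. Segment $j$ has $K_j=\lceil\beta_jr\rceil$ links, where $\beta_j>0$, with erasure probability $p_j\in(0,1)$. Let $L_j$ and $\Gamma_j$ be the corresponding functions.

There are finitely many independent Bernoulli flows. Flow $k$ has rate $\lambda_k>0$ and traverses a run of consecutive segments. Let $x_j(\mathcal K)$ be the total rate of the flows in $\mathcal K$ that use segment $j$. Assume that the total rate of all flows in segment $j$ is below $1-p_j$, for each $j$.

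Call $(\Delta_k)$ *achievable* if, for every $\varepsilon>0$, there are policies under which a packet of flow $k$ is delayed by more than $(\Delta_k+\varepsilon)r$ with probability tending to zero as $r\to\infty$, uniformly over flows and packets.

**Theorem VII.1.** The vector $(\Delta_k)$ is achievable if and only if

$$\sum_{k\in\mathcal K}\lambda_k\Delta_k\ge\sum_{j=1}^J\beta_j\,L_j\big(x_j(\mathcal K)\big)\quad\text{for every set of flows }\mathcal K.\tag{18}$$

*Proof:* For necessity, fix $\theta_j>0$, and let $t_0=0$ and $t_j=t_{j-1}+\lceil\theta_jK_j\rceil$. For a flow in $\mathcal K$ that uses segments $j_1,\dots,j_2$, mark the packets that arrive after $t_{j_1-1}$ and whose deadline is at most $t_{j_2}$.

For a marked packet that is on time, let $j$ be the first segment of its route that it leaves by time $t_j$. The packet both enters and leaves this segment during $[t_{j-1},t_j]$. By Lemma III.1(a), at most $\sum_jC^{(j)}(t_{j-1},t_j)$ marked packets are on time. Taking expectations, dividing by $r$, and using Lemma III.2,

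$$\sum_j\beta_j\theta_j\,x_j(\mathcal K)-\sum_{k\in\mathcal K}\lambda_k(\Delta_k+\varepsilon)\le\sum_j\beta_j\Gamma_j(\theta_j).$$

Optimizing over the $\theta_j$ with (2) and letting $\varepsilon\to0$ gives (18).

For sufficiency, let $f_j(\mathcal K)=\beta_jL_j(x_j(\mathcal K))$. These functions are nonnegative, vanish on the empty set, and are supermodular because $L_j$ is convex. For supermodular functions that vanish on the empty set, the polyhedra

$$P(f)=\Big\{y:\ \sum_{k\in\mathcal K}y_k\ge f(\mathcal K)\text{ for all }\mathcal K\Big\}$$

satisfy $P(\sum_jf_j)=\sum_jP(f_j)$ [21, Sec. 3.1]. By (18), we can therefore write $\lambda_k\Delta_k=\sum_jy_{j,k}$ with $y_j\in P(f_j)$, and all $y_{j,k}\ge0$.

For a flow $k$ that uses segment $j$, set $b_{j,k}=y_{j,k}/(\lambda_k\beta_j)$. Then $\sum_j\beta_jb_{j,k}\le\Delta_k$ along its route. As in Rem. IV.1, the flows of segment $j$ satisfy

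$$G_j(\theta):=\sum_k\lambda_k(\theta-b_{j,k})^+\le\Gamma_j(\theta).$$

Use the due dates $D_j=D_{j-1}+\lceil K_jb_{j,k}\rceil$, starting from the arrival time. Steps 1–3 of the proof of Th. IV.1 now apply with $r_j=K_1+\dots+K_j$, and with $G_j,\Gamma_j$ in segment $j$. Indeed, $W_j$ is again a sum of independent indicators with mean at most $K_jG_j(\theta)$. A packet that starts at segment $j$ is present at time $D_{j-1}$, so it satisfies the induction hypothesis. Choosing $\tau^*$ as the last due date of a given packet, Step 3 bounds its delay by $\Delta_kr+\varepsilon r_J+o(r)$. ∎

### B. Coding at the Relays

Let the payloads be i.i.d. uniform on $M$ values. Let each link carry one of $M'\ge M$ symbols per time step, headers and silence included, and put $\nu=\log M'/\log M$. Each node may send any function of the symbols and source packets that it received earlier. All arrival times, requests, and erasures are known to all nodes in advance. A packet fails if it is not decoded correctly at its deadline.

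**Theorem VII.2.** Suppose that, for every $\varepsilon>0$, the deadlines of Th. IV.1 or Th. VII.1 are met by codes with uniformly vanishing failure probability. Then, respectively, (7) holds with $\nu\Gamma$ in place of $\Gamma$, or (18) holds with $\nu L_j(\cdot/\nu)$ in place of $L_j$.

*Proof:* Use the marked packets of the preceding proof. For Th. IV.1, take one segment with $t_1=\lceil\theta r\rceil$ and mark the packets due by $t_1$. Condition on the arrival times, requests, erasures, and unmarked payloads. Let $O_j$ be the outputs of the last link of segment $j$ up to time $t_j$, with $O_0$ empty.

Let $h_i(t)$ be the entropy of the outputs of the $i$-th link of segment $j$ up to time $t$, given also $O_{j-1}$. Then $h_i(t_{j-1})=0$ and, with $h_0\equiv\infty$,

$$h_i(t)\le\min\{h_{i-1}(t-1),\ h_i(t-1)+S_i(t)\log M'\}.$$

By (3) and the chain rule, $(O_1,\dots,O_J)$ has conditional entropy at most $\log M'\sum_jC^{(j)}(t_{j-1},t_j)$.

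These outputs determine the decisions on all the marked packets, of which there are $O(r)$. By Fano's inequality for each packet, the expected number of marked packets is at most $\nu\sum_j\mathbb E\,C^{(j)}(t_{j-1},t_j)+o(r)$. The rest of each necessity proof is unchanged. ∎

The bounds for coding thus reduce to those for forwarding as $\nu\to1$.

## VIII. Discussion

### A. The Role of In-Order Transmission

In-order transmission is optimal when all packets need the same velocity. Its failure above the IV is shared by every policy that is reliable up to the IV, by Corol. IV.2(b). When the target velocity is unknown and may exceed the IV, in-order transmission guarantees no positive fraction of the optimum. The newest-first rule guarantees the best possible fraction.

### B. Open Questions

Our results concern velocities only, and we have not determined the error exponents in the interior of the region. The achievability proofs assume Bernoulli arrivals and do not charge for headers. It would be interesting to know which part of the region survives when each header is limited to a fixed number of bits.
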